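# Fixed-Time ISS for Interconnected Discrete-Time Systems: A Short Proof of the Finite-Horizon Small-Gain Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubaiyat and Poveda showed that a feedback loop of two discrete-time systems is fixed-time input-to-state stable (FxT-ISS) when each subsystem satisfies one-step and finite-horizon Lyapunov inequalities and a finite iterate of each loop gain is bounded by a class-$\mathcal K_\infty$ function of the input alone. We give a short, self-contained proof with the same settling horizon. It makes no use of one-step decrease, so the plain sum of the two subsystem functions serves as a certificate. The stability estimate is explicit in terms of one comparison function, obtained by adding gains that already appear in the hypotheses. Their finite-horizon Lyapunov theorem for a single system follows from the same lemma in two lines.

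## I. INTRODUCTION

Input-to-state stability (ISS) bounds the state of a discrete-time system by a term due to the input and a fading term due to the initial condition [1]. In deadbeat control and in some distributed and optimization algorithms, the second term vanishes after a number of steps that is the same for every initial condition. This stronger property is called *fixed-time ISS* (FxT-ISS). As with ordinary ISS, one would like to verify it for a feedback loop by examining the components separately.

Mazenc and Malisoff [2] obtained fixed-time ISS estimates for time-varying linear systems under sampled-data control. For nonlinear systems, Rubaiyat and Poveda developed extinction-based Lyapunov functions in [3] and finite-horizon Lyapunov functions in [4]. The latter paper has two main results, a Lyapunov theorem [4, Thm. 1] and a small-gain theorem [4, Thm. 2], which it proves separately. To our knowledge, no other proofs have appeared. The small-gain proof iterates inequalities between maxima over tails of the trajectory. It then builds several time-indexed families of comparison functions for the transient and merges them into one estimate.

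This paper simplifies that argument in two ways. First, we work with a certificate that is allowed to grow, and we absorb the input into it by taking a maximum. The whole transient then becomes one scalar recursion, $w_{k+1}\le\kappa(w_k)$, whose iterate already has the form required by FxT-ISS. Second, we bound the state after the horizon by tracing a single value backward around the loop. Both theorems of [4] follow, under their original hypotheses, from one lemma whose proof takes a few lines.

The ingredients have precedents. Geiselhart and Wirth [5] use a one-step growth bound, called global $\mathcal K$-boundedness, to control a solution between the instants at which a finite-step Lyapunov function decreases. Noroozi, Mironchenko, and Wirth [6, Prop. 13] characterize ISS by this bound together with ISS of an iterate of the system, and our Lemma 1 is a fixed-time analogue of their result. Following maximizing times backward is a device used for Razumikhin-type inequalities by Mo, Yu, Hou, and Dasgupta [7, proof of Thm. 1]. The theorems themselves, and the idea of composing the loop gain finitely many times, belong to [4]. Our contribution is the shorter proof, which invokes no result from these papers.

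Section II fixes notation. Section III treats a single system and Section IV treats interconnections. All proofs are in Section V, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$, and $|x|_{\mathcal A}$ is the distance from $x$ to a nonempty closed set $\mathcal A$. Times are nonnegative integers. For an input sequence $u$, we write
$$|u|_{[k,\ell],\infty}:=\max_{k\le q\le\ell}|u(q)|,\qquad U_t:=|u|_{[0,t-1],\infty},\qquad U_0:=0 .$$

The class $\mathcal K$ consists of the continuous, strictly increasing maps $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero, and $\mathcal K_\infty$ consists of its unbounded members. The identity map is $\mathrm{id}$, and $h^k$ is the $k$-fold composition of $h$.

As in [4], a function $\beta:\mathbb R_{\ge0}\times\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}_{\rm FxT}$, with horizon $K\ge1$, if $\beta(\cdot,t)\in\mathcal K$ for $t<K$, $\beta(\cdot,t)\equiv0$ for $t\ge K$, and $\beta(s,\cdot)$ is nonincreasing for every $s$.

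## III. GROWTH CONDITIONS FOR FXT-ISS

Let $\mathcal A\subset\mathbb R^n$ be nonempty and closed, and consider
$$x^+=g(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
A *solution* is a trajectory of (1) with any initial state and any bounded input.

**Definition 1** ([4, Def. 1]). The set $\mathcal A$ is *FxT-ISS* for (1), with horizon $K$, if there are $\beta\in\mathcal{KL}_{\rm FxT}$ with horizon $K$ and $\chi\in\mathcal K$ such that every solution obeys
$$|x(t)|_{\mathcal A}\le\max\{\beta(|x(0)|_{\mathcal A},t),\ \chi(U_t)\}\qquad\text{for all }t\ge0. \tag{2}$$

### A. A Certificate That May Increase

We consider functions $V:\mathbb R^n\to\mathbb R_{\ge0}$ such that, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$,
$$\alpha_1(|x|_{\mathcal A})\le V(x)\le\alpha_2(|x|_{\mathcal A})\qquad\text{for all }x. \tag{3}$$

**Lemma 1.** *Let $V$ satisfy (3). Suppose that there are an integer $K\ge1$ and $\kappa\in\mathcal K_\infty$, with $\kappa\ge\mathrm{id}$, such that*
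$$V(g(x,u))\le\kappa(\max\{V(x),|u|\})\qquad\text{for all }(x,u), \tag{4}$$
$$V(x(t))\le\kappa(U_t)\qquad\text{for all solutions and all }t\ge K. \tag{5}$$
*Then $\mathcal A$ is FxT-ISS with horizon $K$, and (2) holds with*
$$\chi:=\alpha_1^{-1}\circ\kappa^K,\qquad \beta(s,t):=\begin{cases}\chi(\alpha_2(s)),&t<K,\\ 0,&t\ge K.\end{cases} \tag{6}$$

### B. Finite-Horizon Lyapunov Functions

The first main result of [4] is a special case of the lemma.

**Theorem 1** ([4, Thm. 1]). *Let $V$ satisfy (3). Suppose that there are $\rho\in[0,1)$, $\sigma,\gamma\in\mathcal K_\infty$, and an integer $M\ge1$ such that*
$$V(g(x,u))\le\rho V(x)+\sigma(|u|)\qquad\text{for all }(x,u), \tag{7}$$
*and such that every solution satisfies*
$$V(x(k+M))\le\gamma(|u|_{[k,k+M-1],\infty})\qquad\text{for all }k\ge0. \tag{8}$$
*Then $\mathcal A$ is FxT-ISS with horizon $M$.*

In [4], condition (8) is written for the $M$-step transition map. The two forms are equivalent because (1) is time invariant.

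## IV. THE FINITE-HORIZON SMALL-GAIN THEOREM

We now take (1) to be the feedback loop
$$x_1^+=g_1(x_1,x_2,u_1),\qquad x_2^+=g_2(x_2,x_1,u_2), \tag{9}$$
with $x=(x_1,x_2)\in\mathbb R^{n_1+n_2}$, $u=(u_1,u_2)\in\mathbb R^{m_1+m_2}$, and $\mathcal A=\{0\}$. Throughout, $i\in\{1,2\}$ and $j:=3-i$.

### A. Assumptions and Main Result

**Assumption 1.** For each $i$ there is a function $V_i:\mathbb R^{n_i}\to\mathbb R_{\ge0}$ with the following three properties.

(a) For some $\underline\alpha_i,\overline\alpha_i\in\mathcal K_\infty$ and all $x_i$,
$$\underline\alpha_i(|x_i|)\le V_i(x_i)\le\overline\alpha_i(|x_i|). \tag{10}$$

(b) For some $\rho_i\in[0,1)$ and $\sigma_{ij},\sigma_i\in\mathcal K_\infty$, and all $(x,u)$,
$$V_i(x_i^+)\le\rho_iV_i(x_i)+\sigma_{ij}(V_j(x_j))+\sigma_i(|u_i|). \tag{11}$$

(c) For some integer $M_i\ge1$, some nondecreasing $\gamma_{ij}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\gamma_{ij}(0)=0$, and some $\gamma_i\in\mathcal K_\infty$, every solution satisfies, for all $k\ge0$,
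$$V_i(x_i(k+M_i))\le\gamma_{ij}\Big(\max_{k\le\ell<k+M_i}V_j(x_j(\ell))\Big)+\gamma_i(|u_i|_{[k,k+M_i-1],\infty}). \tag{12}$$

For an input level $r\ge0$, one passage around the loop is described by the nondecreasing map
$$\Gamma_{i,r}(s):=\gamma_{ij}\big(\gamma_{ji}(s)+\gamma_j(r)\big)+\gamma_i(r).$$

**Theorem 2** ([4, Thm. 2]). *Let Assumption 1 hold. Suppose that there are an integer $N\ge1$ and $\vartheta_1,\vartheta_2\in\mathcal K_\infty$ such that*
$$\Gamma_{i,r}^N(s)\le\vartheta_i(r)\qquad\text{for all }s,r\ge0\text{ and }i\in\{1,2\}. \tag{13}$$
*Then the origin of (9) is FxT-ISS with horizon $K=N(M_1+M_2)$.*

**Remark 1.** Theorems 1 and 2 contain the statements of [4] in full. That paper takes $M_1=M_2=M$ and obtains the same horizon, $2NM$. It also assumes continuity of $g$, $V$, $V_i$, and $\gamma_{ij}$, invariance of $\mathcal A$ under zero input, and $g_i(0,0,0)=0$. We omit these conditions because the proofs never call on them. Of the restrictions on $\rho$ and $\rho_i$, only $\rho,\rho_i\le1$ is used.

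**Remark 2.** The gains (6) are explicit but conservative. For instance, they do not show the geometric decay before time $M$ that appears in the proof, though not the statement, of [4, Thm. 1]. After the horizon, our proof of Theorem 2 gives the same bound as [4], namely $V_i(x_i(t))\le\vartheta_i(U_t)$.

### B. Example: A Loop in Which the Sum Increases

We will apply Lemma 1 to $V_1+V_2$. The following example shows why Theorem 1 cannot be applied to this sum instead.

**Example 1.** Let $h(s):=\min\{\max\{s-3,0\},1\}$, and consider the scalar subsystems
$$x_1^+=h(|x_2|)+u_1,\qquad x_2^+=3x_1+u_2 .$$
Assumption 1 holds with $V_i=|x_i|$, $\rho_i=0$, $M_i=1$, $\sigma_i=\gamma_i=\mathrm{id}$, $\sigma_{ij}=\gamma_{21}=3\,\mathrm{id}$, and $\gamma_{12}=h$.

Since $h\le1$, we have $\Gamma_{1,r}\le1+r$ and $\Gamma_{2,r}\le3+4r$. Since $h(3+4r)\le4r$, a second passage gives $\Gamma_{1,r}^2\le5r$ and $\Gamma_{2,r}^2\le16r$. Thus (13) holds with $N=2$, and $K=4$.

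With zero input and $x(0)=(2,0)$, the sum $V_1+V_2$ takes the values $2,6,1,3,0$. It therefore violates (7), and it needs all four steps to vanish. $\square$

## V. PROOFS

### A. Proof of Lemma 1

The functions in (6) satisfy $\chi\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}_{\rm FxT}$. Fix a solution and a time $t$. If $t\ge K$, then (3), (5), and $\kappa\le\kappa^K$ give $|x(t)|_{\mathcal A}\le\chi(U_t)$.

If $t<K$, set $w_k:=\max\{V(x(k)),U_t\}$. For $k<t$ we have $|u(k)|\le U_t$, so (4) and $\kappa\ge\mathrm{id}$ give
$$w_{k+1}\le\kappa(w_k).$$
Hence $V(x(t))\le\kappa^t(w_0)\le\kappa^K(w_0)$, and (3) yields
$$|x(t)|_{\mathcal A}\le\chi(w_0)\le\max\{\chi(\alpha_2(|x(0)|_{\mathcal A})),\ \chi(U_t)\}.$$
This is (2). $\blacksquare$

### B. Proof of Theorem 1

Apply Lemma 1 with $K:=M$ and $\kappa:=\mathrm{id}+\sigma+\gamma$. Inequality (7) gives (4), and (8) at $k=t-M$ gives (5). $\blacksquare$

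### C. Proof of Theorem 2

We apply Lemma 1 with
$$V(x):=V_1(x_1)+V_2(x_2),\qquad \kappa:=\mathrm{id}+\sum_{i=1}^2(\sigma_{ij}+\sigma_i+\vartheta_i).$$
Since $|x|/2\le\max_i|x_i|\le|x|$, the bounds (10) give (3) with $\alpha_1(s)=\min_i\underline\alpha_i(s/2)$ and $\alpha_2=\overline\alpha_1+\overline\alpha_2$. Adding the two inequalities (11), and using $\rho_i\le1$, $V_j\le V$, and $|u_i|\le|u|$, gives (4).

To check (5), fix a solution and $t\ge K$, and write $r:=U_t$ and $v_i(k):=V_i(x_i(k))$. The maximum in (12) is attained, so for every $k\in[M_i,t]$,
$$v_i(k)\le\gamma_{ij}(v_j(\ell))+\gamma_i(r)\qquad\text{for some }\ell\in[k-M_i,k).$$
Using this for $i$ and then for $j$, we find that for every $k\in[M_1+M_2,t]$,
$$v_i(k)\le\Gamma_{i,r}(v_i(\ell))\qquad\text{for some }\ell\in[k-M_1-M_2,k).$$
Because $t\ge N(M_1+M_2)$, this backward step can be taken $N$ times starting from $k=t$, and it ends at some time $\ell\ge0$. Monotonicity of $\Gamma_{i,r}$ and (13) then give
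$$v_i(t)\le\Gamma_{i,r}^N(v_i(\ell))\le\vartheta_i(r).$$
Summing over $i$ proves (5). $\blacksquare$

## VI. CONCLUSIONS

The finite-horizon Lyapunov and small-gain theorems of [4] both follow from one scalar recursion. Their one-step inequalities are needed only to limit growth before the horizon, and their finite-horizon inequalities give the bound after it. For the interconnection, adding the subsystem functions and tracing one value $N$ times around the loop verifies both requirements. The argument needs no tail maxima, no time-indexed families of gains, and no splitting of comparison functions over sums.
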